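\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the Exponent $k/2$ in Commutative Unification with $k$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Akutsu, Tamura and Takasu solved commutative unification for terms of total
size $n$ with $k$ variables by examining $n^k$ candidate substitutions.
This paper asks how far the exponent can be lowered for fixed $k$.
It is shown that the largest possible number of most general unifiers, over all
signatures of free and commutative symbols, is $\Theta(n^{k/2})$, and that
unifiability can be decided by a randomized algorithm with one-sided error in
$O(n^{k/2+1}\log n)$ time.
Under the randomized Strong Exponential Time Hypothesis,
$O(n^{k/2-\varepsilon})$ time is impossible for every $k\ge3$ and
$\varepsilon>0$, even with one binary symbol and one constant.
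The saving depends on the terms being given as trees: for terms given as directed
acyclic graphs, the optimal exponent under the same hypothesis is exactly $k+1$.
\end{abstract}

\section{Introduction}

\emph{Unification}, the solving of equations between terms, is a basic operation
of automated deduction and symbolic computation \cite{baader01}.
In \emph{commutative unification}, the two sides need to agree only up to the
order of the arguments of certain function symbols, as is common in pattern
matching for mathematical formulas \cite{krebber17}.
An equation can then have several incomparable solutions, even if it has only
one variable.
For example, if $f$ is commutative, then $f(f(a,b),f(x,x))$ and
$f(f(a,x),f(b,x))$ are unified both by $x/a$ and by $x/b$.

Without commutativity, a solvable equation has a single most general unifier,
which can be found in linear time \cite{paterson78}.
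With commutativity, there are finitely many \cite{siekmann79}.
However, even when one side is variable-free (the \emph{matching} problem),
solvability is NP-complete \cite{benanav87} and counting the solutions is
\#P-complete \cite{hermann95}.

Akutsu, Tamura and Takasu \cite{akutsu13} studied the dependence on the number
$k$ of variables.
They observed that it suffices to map each variable to one of the $n$ nodes of
the input, and they tested each of the $n^k$ mappings in quadratic time
\cite[Thm.~7 and Appendix A4]{akutsu13}.
The journal version with Jansson \cite{akutsu17} also treats this problem, and
shows that commutative matching is fixed-parameter tractable subject to a
conjecture (which we do not use).
For unification, we know of no published algorithm whose exponent grows more
slowly than $k$, and of no published bound below $O(n^k)$ on the number of most
general unifiers.

It is natural to expect that these bounds are close to the truth, because the
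value of a variable may come from any node, and because a variable can stand for
a large term and copy it many times.
In this paper, we show that each variable contributes only a factor $\sqrt n$.
For fixed $k$, we prove the following:
(i) there are at most $O(n^{k/2})$ most general unifiers, and this is attained
with one binary commutative symbol and $O(\sqrt n)$ constants,
(ii) unifiability can be decided in randomized $O(n^{k/2+1}\log n)$ time with
one-sided error,
(iii) under the randomized Strong Exponential Time Hypothesis (SETH), it cannot
be decided in $O(n^{k/2-\varepsilon})$ time for any $k\ge3$ and $\varepsilon>0$,
even over a signature of two symbols,
(iv) if the input is a directed acyclic graph (DAG), then the enumeration of
\cite{akutsu13} with a faster equality test takes $O(n^{k+1}\log n)$ time, and
this exponent is optimal under the same hypothesis.
The upper bounds allow commutative symbols of any arity, and so apply to
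unordered trees whose leaves may be variables.
The hidden factor in the upper bounds of (i) and (ii) is $2^{O(k^2)}$.
We leave open whether (ii) can be derandomized, and where between $k/2$ and
$k/2+1$ the exact time exponent for trees lies.

The main contribution is the upper bound.
We look for a disagreement between the two terms by a random walk.
If the value of a variable occurs at many nodes, then it can be found by sampling
a node, and if it occurs at few nodes, then the walk is likely to find it.
The difficulty is that substituting for one variable multiplies the occurrences
of the values of the others.
We overcome it with an exchange rule that makes the search nearly reversible.

Several ingredients have precedents.
The disjunction gadget in the lower bounds is the standard OR-construction for
isomorphism problems, used for trees by Jenner et al.\ \cite{jenner03}, and the
splitting of a formula into blocks follows \cite{patrascu10}.
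Our use of the Cauchy--Schwarz inequality resembles Khrapchenko's bound on
formula size \cite{khrapchenko71}.
Bounding the number of solutions through the probability of finding each one is
an idea of \cite{ppz97}, and reconstructing a random execution backwards is
familiar from Moser's work \cite{moser09}.

\section{Unification}

Let $\Sigma$ be a set of function symbols, each of which has an arity and is
either \emph{free} or \emph{commutative}.
Symbols of arity 0 are \emph{constants}.
A term is viewed as a rooted tree, and its \emph{size} $|t|$ is its number of
nodes.
We write $s\equiv t$ if $t$ is obtained from $s$ by permuting arguments of
commutative symbols.
Thus $g(s_1,\ldots,s_d)\equiv g(s'_1,\ldots,s'_d)$ iff $s_i\equiv s'_{\beta(i)}$
holds for all $i$ and some permutation $\beta$, which must be the identity if $g$
is free.
Equivalent terms have the same size and the same root symbol.

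The input is a pair of terms $t_1,t_2$.
We let $n=|t_1|+|t_2|$, let $\Gamma$ be the set of variables of the input, and
let $k=|\Gamma|\ge1$.
A substitution $\theta$ is a \emph{unifier} if $t_1\theta\equiv t_2\theta$.
We write $\sigma\preceq\theta$ if there is a substitution $\tau$ such that
$x\sigma\tau\equiv x\theta$ for all $x\in\Gamma$.
A set $U$ of unifiers is \emph{complete} if for every unifier $\theta$ some
$\sigma\in U$ satisfies $\sigma\preceq\theta$.
The \emph{number of most general unifiers} is the minimum cardinality of a
complete set.
Let $\mu(n,k)$ be its maximum over all signatures and all inputs of size at most
$n$ with at most $k$ variables.

The roots of the two input trees are denoted by $r_1$ and $r_2$, and the subterm
at a node $u$ of either tree by $t[u]$.
A node is a \emph{variable node} if it is labeled by a variable, and a
\emph{function node} otherwise.
In particular, a node labeled by a constant is a function node.
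Every node counts as its own ancestor and descendant.

As in \cite{akutsu13}, we represent substitutions by pointers into the input.
A \emph{binding} is a partial mapping $R$ from $\Gamma$ to the function nodes.
Let $G_R$ be the graph consisting of the two trees, directed away from the roots,
and an arc from each node labeled by $x\in{\rm dom}(R)$ to $R(x)$.
We call $R$ \emph{acyclic} if $G_R$ is acyclic.
In that case, we define a substitution $\sigma_R$ recursively by
$x\sigma_R=t[R(x)]\sigma_R$ for $x\in{\rm dom}(R)$ and $x\sigma_R=x$ otherwise,
and we write
\[
u\sim_R v \quad\mbox{iff}\quad t[u]\sigma_R\equiv t[v]\sigma_R .
\]
Acyclicity and the classes of $\sim_R$ can be computed in $O(n\log n)$ time
(see Appendix A1).

The next notions are used only in the analysis, and refer to a fixed unifier
$\theta$.
We call $\theta$ \emph{separating} if $x\theta\not\equiv y\theta$ for all
distinct $x,y\in\Gamma$.
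We write $u\approx v$ iff $t[u]\theta\equiv t[v]\theta$, and we define
\[
C_x=\{\,u \mid u \mbox{ is a function node and } t[u]\theta\equiv x\theta\,\}.
\]
Since $|t[u]\theta|$ strictly decreases from a node to its children, distinct
nodes $u\approx v$ have disjoint subtrees.
In particular, \emph{every node has at most one ancestor in $C_x$}.
A binding $R$ is \emph{correct} if $R(x)\in C_x$ for all $x\in{\rm dom}(R)$.

\begin{lemma}\label{lem:correct}
If $R$ is correct, then $R$ is acyclic and $x\sigma_R\theta\equiv x\theta$ for all
$x\in\Gamma$. Consequently, $u\sim_R v$ implies $u\approx v$.
\end{lemma}
\begin{proof}
The quantity $|t[u]\theta|$ decreases along tree arcs of $G_R$ and is unchanged
along the added arcs.
An added arc ends in a function node, which only tree arcs leave.
Hence there is no cycle.
For the second claim, we use induction on $|x\theta|$.
It is trivial if $x\notin{\rm dom}(R)$.
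Otherwise, every variable $y$ of $t[R(x)]$ has $|y\theta|<|x\theta|$, and so
$x\sigma_R\theta=t[R(x)]\sigma_R\theta\equiv t[R(x)]\theta\equiv x\theta$.
The last claim follows by applying $\theta$ to
$t[u]\sigma_R\equiv t[v]\sigma_R$.
\qed
\end{proof}

\section{Hardness of Commutative Unification}

In this section, $f$ is a binary commutative symbol and $c$ is a constant.
An \emph{equation} is a pair of terms $e=(s,t)$.
Its size is $|e|=|s|+|t|$, and $\theta$ \emph{solves} it if
$s\theta\equiv t\theta$.
We first define an ordered pair by
\[
\langle s,t\rangle=f(f(s,c),\,f(t,c')),\qquad\mbox{where } c'=f(c,c).
\]
It has size $|s|+|t|+7$.
We claim that $\langle s,t\rangle\equiv\langle s',t'\rangle$ implies $s\equiv s'$
and $t\equiv t'$.
If the arguments of the roots are matched in order, this follows by cancelling
$c$ and $c'$.
Otherwise, $f(s,c)\equiv f(t',c')$ and $f(t,c')\equiv f(s',c)$.
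As $c\not\equiv c'$, these give $s\equiv c'\equiv s'$ and $t\equiv c\equiv t'$.

\begin{lemma}\label{lem:gadget}
From equations $e_1,\ldots,e_m$, $m\ge1$, we can construct equations
$\bigwedge_i e_i$ and $\bigvee_i e_i$ without new variables such that $\theta$
solves the former iff it solves every $e_i$, and solves the latter iff it solves
some $e_i$. Their sizes satisfy
\[
\Big|\bigwedge_i e_i\Big|\le\sum_i(|e_i|+14),\qquad
\Big|\bigvee_i e_i\Big|\le 2m\sum_i(|e_i|+10),
\]
and the construction time is linear in these bounds.
\end{lemma}
\begin{proof}
For $e=(s,t)$ and $e'=(s',t')$, let
\begin{eqnarray*}
e\wedge e' &=& \big(\,\langle s,s'\rangle,\ \langle t,t'\rangle\,\big),\\
e\vee e' &=& \big(\,f(\langle s,s'\rangle,\langle t,t'\rangle),\
                  f(\langle s,t'\rangle,\langle t,s'\rangle)\,\big).
\end{eqnarray*}
The claims on $\wedge$ follow from the property of ordered pairs.
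After applying $\theta$ to $e\vee e'$, the arguments of the two roots match in
order iff $s'\theta\equiv t'\theta$, and they match crosswise iff
$s\theta\equiv t\theta$.
Furthermore,
\[
|e\vee e'|+10=2\big((|e|+10)+(|e'|+10)\big).
\]
We combine $e_1,\ldots,e_m$ along a binary tree of depth $\lceil\log_2m\rceil$.
Each summand $|e_i|+10$ is then multiplied by at most
$2^{\lceil\log_2m\rceil}\le2m$.
\qed
\end{proof}

\begin{theorem}\label{thm:many}
For $n\ge38k$, we have $\mu(n,k)\ge\lfloor\sqrt{n/(38k)}\rfloor^{k}$.
This is witnessed by terms built from variables, one binary commutative symbol,
and $O(\sqrt n)$ constants.
\end{theorem}
\begin{proof}
Let $m=\lfloor\sqrt{n/(38k)}\rfloor$ and let $a_1,\ldots,a_m$ be distinct
constants.
The equation $\bigwedge_{i=1}^k\bigvee_{j=1}^m(x_i,a_j)$ has size at most
$k(24m^2+14)\le n$.
Its unifiers are exactly the $m^k$ mappings from the variables to
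$\{a_1,\ldots,a_m\}$, and these are pairwise incomparable.
\qed
\end{proof}

By SETH \cite{impagliazzo01} we always mean its randomized form: for every
$\delta>0$ there is $\kappa$ such that no bounded-error algorithm decides the
satisfiability of $\kappa$-CNF formulas with $\nu$ variables in
$O(2^{(1-\delta)\nu})$ time.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $k\ge3$ and $\varepsilon>0$.
No bounded-error algorithm decides commutative unification with at most $k$
variables in $O(n^{k/2-\varepsilon})$ time, even for $\Sigma=\{f,c\}$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a $\kappa$-CNF formula with $\nu$ variables and nonempty clauses
$K_1,\ldots,K_M$, where $M=O(\nu^\kappa)$.
After adding fewer than $k$ dummy variables, we have $\nu=k\ell$.
We split the variables into $k$ blocks of $\ell$ variables.

We encode each binary string $\alpha$ by a variable-free term $a_\alpha$.
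The empty string is encoded by $c$, and we let
$a_{0\alpha}=\langle c,a_\alpha\rangle$ and
$a_{1\alpha}=\langle c',a_\alpha\rangle$.
The terms $a_\alpha$ with $\alpha\in\{0,1\}^\ell$ are pairwise inequivalent and
have size $O(\ell)$.
Let $E_j$ be the disjunction of all equations $(x_i,a_\alpha)$ such that
assigning $\alpha$ to the $i$-th block makes a literal of $K_j$ true, and let
$E=\bigwedge_jE_j$.
Each disjunction has at most $k2^\ell$ members, and so
$|E|=O(M\ell4^\ell)$ by Lemma~\ref{lem:gadget}.

If $(\alpha_1,\ldots,\alpha_k)$ satisfies $\varphi$, then
$\{x_1/a_{\alpha_1},\ldots,x_k/a_{\alpha_k}\}$ solves $E$.
Conversely, suppose that $\theta$ solves $E$.
Let $\alpha_i\in\{0,1\}^\ell$ be the unique string with
$x_i\theta\equiv a_{\alpha_i}$ if there is one, and an arbitrary string
otherwise.
Since $\theta$ solves a member of each $E_j$, the assignment
$(\alpha_1,\ldots,\alpha_k)$ satisfies each $K_j$.

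We may assume $\varepsilon\le1/2$, so that $k/2-\varepsilon\ge1$.
An algorithm as in the statement would then decide $\varphi$ in
$O((M\ell)^{k/2}\,2^{(1-2\varepsilon/k)\nu})$ time, including the construction of
$E$.
This contradicts SETH with $\delta=\varepsilon/k$.
\qed
\end{proof}

The exponent $k/2$ in both theorems comes from the quadratic cost of a
disjunction.
The next two sections show that no other construction avoids this loss.

\section{Commutative Unification with One Variable}

We begin with the random walk.
It is described for any number of variables because it is reused in
Section~\ref{sec:k}.
Its arguments are an acyclic binding $R$ and two nodes $p\not\sim_R q$.
The command {\bf fail} also aborts all calling procedures.

\begin{tabbing}
\quad \= \quad \= \quad \= \quad \= \quad \= \kill
\> Procedure $Descend(R,p,q)$\\
\> \> {\bf while} $p$ and $q$ are both function nodes {\bf do}\\
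\> \> \> {\bf if} their symbols differ {\bf then fail};\\
\> \> \> {\bf if} their symbol is free {\bf then}\\
\> \> \> \> Take the least $i$ whose $i$-th children satisfy $p_i\not\sim_R q_i$;\\
\> \> \> \> $P\leftarrow\{p_i\}$; $Q\leftarrow\{q_i\}$\\
\> \> \> {\bf else}\\
\> \> \> \> $P\leftarrow$ the children of $p$; $Q\leftarrow$ the children of $q$;\\
\> \> \> \> {\bf for all} classes $X$ of $\sim_R$ that meet both $P$ and $Q$ {\bf do}\\
\> \> \> \> \> $j\leftarrow\min(|P\cap X|,|Q\cap X|)$;\\
\> \> \> \> \> Delete from each of $P$ and $Q$ its $j$ leftmost nodes in $X$;\\
\> \> \> Choose new $p\in P$ and $q\in Q$ uniformly and independently; \quad (1)\\
\> \> {\bf if} $p$ and $q$ are both variable nodes {\bf then fail};\\
\> \> Let $u$ be the function node among $p,q$, and $x$ the label of the other;\\
\> \> {\bf return} $(x,u)$.
\end{tabbing}

Since $p\not\sim_Rq$, we have $|P|=|Q|\ge1$ at step (1), and no node of $P$ is
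$\sim_R$-equivalent to a node of $Q$.
Hence $p\not\sim_Rq$ holds throughout.

Now fix a separating unifier $\theta$, and suppose that $R$ is correct and that
$p\approx q$ are function nodes with $p\not\sim_Rq$.
They have the same symbol.
We claim that there is a bijection $\beta:P\to Q$ with $v\approx\beta(v)$ for all
$v\in P$.
This is clear for a free symbol.
For a commutative symbol, each $\approx$-class contains equally many children of
$p$ and of $q$, and the deletions preserve this property by
Lemma~\ref{lem:correct}.
We fix one such $\beta$ for every triple $(R,p,q)$.

A choice at step (1) is \emph{guided} if the new pair has the form
$(v,\beta(v))$, and an execution is \emph{guided} if all its choices are.
The \emph{weight} ${\rm wt}(\rho)$ of a guided execution $\rho$ is the product of
$1/|P|$ over all its steps (1).
The algorithm does not know $\theta$, and is guided only by chance.

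\begin{lemma}\label{lem:descend}
Let $\theta$ be separating, let $R$ be correct, and let $p\approx q$ and
$p\not\sim_Rq$.
The guided executions of $Descend(R,p,q)$ have the following properties.
\begin{itemize}
\item[(a)] Each returns a pair $(x,u)$ with $u\in C_x$.
If $p$ and $q$ are function nodes, then $|x\theta|<|t[p]\theta|$.
\item[(b)] Their weights sum to $1$, and $\rho$ occurs with probability
${\rm wt}(\rho)^2$.
\item[(c)] The returned node $u$ is a descendant of exactly one of $p$ and $q$,
and distinct guided executions return distinct nodes $u$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Guided choices keep the two current nodes $\approx$-equivalent, so there is
no failure in the loop.
If both final nodes were variable nodes, they would have the same label because
$\theta$ is separating, and would be $\sim_R$-equivalent, which is impossible.
Thus a pair $(x,u)$ is returned, and $t[u]\theta\equiv x\theta$.
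If $p$ and $q$ are function nodes, then $u$ is a proper descendant of one of
them, which gives the inequality.

(b) A step with $|P|=d$ has $d$ guided choices.
Each has weight $1/d$ and probability $1/d^2$.

(c) The subtrees of $p$ and $q$ are disjoint.
Thus $u$ determines on which side it was reached, and it determines the path on
that side.
The path on the other side is recovered from top to bottom by the bijections
$\beta$ or their inverses.
\qed
\end{proof}

\begin{proposition}\label{prop:one}
$\mu(n,1)\le\sqrt n$.
\end{proposition}
\begin{proof}
If $t_1\equiv t_2$, the identity forms a complete set.
Otherwise, we run $Descend(\emptyset,r_1,r_2)$.
Let $\theta$ be any unifier, and let $x$ be the variable.
By Lemma~\ref{lem:descend}, there are between $1$ and $|C_x|$ guided executions.
By the Cauchy--Schwarz inequality, a node of $C_x$ is returned with probability
at least $\sum_\rho{\rm wt}(\rho)^2\ge1/|C_x|$.

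For $u\in C_x$, the term $t[u]$ is variable-free because
$|t[u]\theta|=|x\theta|$.
Hence inequivalent values of $x\theta$ have disjoint sets $C_x$.
If these sets have sizes $n_1,\ldots,n_m$, then $\sum_i1/n_i\le1$ and
$\sum_in_i\le n$.
Therefore $m^2\le(\sum_in_i)(\sum_i1/n_i)\le n$.
\qed
\end{proof}

In particular, every equation in $x$ alone whose solutions are exactly $m$ given
constants has size at least $m^2$.
For this disjunction, Lemma~\ref{lem:gadget} is optimal up to a constant factor.

\section{Commutative Unification with $k$ Variables}\label{sec:k}

With several variables, a descent may return $(x,u)$ where $x$ is already bound
to a node $w$.
Then $w\not\sim_Ru$, because every node labeled by $x$ is $\sim_R$-equivalent to
$w$.
We continue with a descent from $(w,u)$, and repeat this until we meet an unbound
variable.

Binding all variables in this way can take $k(k+1)/2$ descents, and we cannot
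afford a factor $\sqrt n$ for each.
The remedy is step (2) below.
Of the two nodes $w$ and $u$, it stores for $x$ the one that does \emph{not} lie
above the next node found.
The other can be recovered as an ancestor of that node, so nothing is forgotten.

\begin{tabbing}
\quad \= \quad \= \quad \= \quad \= \kill
\> Procedure $Extend(R)$ \qquad /* $R$ is acyclic and $r_1\not\sim_Rr_2$ */\\
\> \> $R'\leftarrow R$; $(x,u)\leftarrow Descend(R,r_1,r_2)$;\\
\> \> {\bf repeat} $k$ times\\
\> \> \> {\bf if} $x\notin{\rm dom}(R)$ {\bf then} set $R'(x)\leftarrow u$ and {\bf return} $R'$;\\
\> \> \> $w\leftarrow R(x)$; $(y,v)\leftarrow Descend(R,w,u)$;\\
\> \> \> {\bf if} $v$ is a descendant of $w$ in the input tree {\bf then} $R'(x)\leftarrow u$; \quad (2)\\
\> \> \> $(x,u)\leftarrow(y,v)$;\\
\> \> {\bf fail}.
\end{tabbing}

Note that all descents use $R$, and not $R'$.
An execution of $Extend$ is \emph{guided} if all its descents are.
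The \emph{type} of an execution that returns is the triple $(z,A,B)$, where $z$ is
the newly bound variable, $A$ is the set of the other variables returned by its
descents, and $B\subseteq A$ is the set of variables reassigned at step (2).

\begin{lemma}\label{lem:extend}
Fix a separating unifier $\theta$.
If $R$ is correct and $r_1\not\sim_Rr_2$, then every guided execution of
$Extend(R)$ returns a correct binding $R'$ whose domain has one more variable.
Moreover, $R'$ and the type together determine both $R$ and the execution.
\end{lemma}
\begin{proof}
Let $(x_1,u_1),(x_2,u_2),\ldots$ be the pairs returned by the descents, and let
$w_i=R(x_i)$ when this is defined.
Lemma~\ref{lem:descend} applies to the first descent since $r_1\approx r_2$.
Inductively, $w_i$ and $u_i$ lie in $C_{x_i}$ and satisfy $w_i\not\sim_Ru_i$, so
the lemma also applies to the descent from $(w_i,u_i)$.
It gives $u_{i+1}\in C_{x_{i+1}}$ and $|x_{i+1}\theta|<|x_i\theta|$.
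Hence the $x_i$ are distinct, and an unbound variable $x_h$ is reached with
$h\le k$.
All assignments have the form $R'(x_i)\leftarrow u_i$, so $R'$ is correct.

Now suppose that $R'$ and $(z,A,B)$ are given.
Then $x_h=z$ and $u_h=R'(z)$, and $x_1,\ldots,x_{h-1}$ are the elements of $A$ in
decreasing order of $|x\theta|$.
We recover $(w_i,u_i)$ for $i=h-1,\ldots,1$.
By Lemma~\ref{lem:descend}(c), exactly one of $w_i$ and $u_i$ is an ancestor of
$u_{i+1}$.
It must be the unique ancestor $v_i$ of $u_{i+1}$ in $C_{x_i}$, which is known
once $u_{i+1}$ is known.
By step (2),
\[
(w_i,u_i)=\left\{\begin{array}{ll}
(v_i,\,R'(x_i)) & \mbox{ if } x_i\in B,\\
(R'(x_i),\,v_i) & \mbox{ if } x_i\notin B.
\end{array}\right.
\]
We obtain $R$ from $R'$ by removing $z$ from the domain and mapping $x_i$ to
$w_i$ for $i<h$.
We then know the arguments and the result of every descent, and these determine
the descent by Lemma~\ref{lem:descend}(c).
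\qed
\end{proof}

The next procedure binds the variables of a set $H\subseteq\Gamma$ by sampling,
and then calls $Extend$ until the two terms agree.

\begin{tabbing}
\quad \= \quad \= \quad \= \quad \= \kill
\> Procedure $Search(t_1,t_2,H)$\\
\> \> $R\leftarrow\emptyset$;\\
\> \> {\bf for all} $x\in H$ {\bf do}\\
\> \> \> Choose $u$ uniformly among all $n$ nodes;\\
\> \> \> {\bf if} $u$ is a variable node {\bf then fail else} $R(x)\leftarrow u$;\\
\> \> {\bf loop}\\
\> \> \> {\bf if} $R$ is not acyclic {\bf then fail};\\
\> \> \> {\bf if} $r_1\sim_Rr_2$ {\bf then return} $R$;\\
\> \> \> $R\leftarrow Extend(R)$.
\end{tabbing}

Every call of $Extend$ that returns enlarges the domain, so the loop is entered
at most $k+1$ times.
Whenever $R$ is returned, $\sigma_R$ is a unifier.

\begin{lemma}\label{lem:search}
Let $\theta$ be a separating unifier, let
$H=\{x\in\Gamma \mid |C_x|\ge\sqrt n\}$, and let $\lambda_k=k!\,3^{k(k-1)/2}$.
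Then $Search(t_1,t_2,H)$ returns a binding that is correct for $\theta$ with
probability at least $\lambda_k^{-1}(2\sqrt n)^{-k}$.
\end{lemma}
\begin{proof}
Let $\cal E$ be the set of executions in which the sampled binding is correct and
all calls of $Extend$ are guided.
By Lemmas~\ref{lem:correct} and~\ref{lem:extend}, each of them returns a correct
binding.
For $\rho\in\cal E$, let ${\rm wt}(\rho)$ be the product of the weights of its
descents.
There are $\prod_{x\in H}|C_x|$ correct bindings with domain $H$.
By Lemma~\ref{lem:descend}(b), the guided continuations of each have total weight
$1$, and so
\[
\sum_{\rho\in\cal E}{\rm wt}(\rho)=\prod_{x\in H}|C_x|,
\qquad
\Pr[\rho]=n^{-|H|}\,{\rm wt}(\rho)^2 .
\]

Next we count $\cal E$.
The returned binding is one of the $\prod_{x\in\Gamma}(1+|C_x|)$ correct
bindings, and the size of its domain determines the number of calls of $Extend$.
We undo these calls one at a time by Lemma~\ref{lem:extend}, ending with the
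sampled binding.
If the result of a call is known and its domain has size $j$, then there are at
most $j\,3^{j-1}$ possible types.
Since $\prod_{j=1}^kj\,3^{j-1}=\lambda_k$, we have
\[
|{\cal E}|\le\lambda_k\prod_{x\in\Gamma}(1+|C_x|).
\]

The Cauchy--Schwarz inequality now gives
\[
\Pr[{\cal E}]\ \ge\ \frac{\big(\sum_\rho{\rm wt}(\rho)\big)^2}{n^{|H|}\,|{\cal E}|}
\ \ge\ \frac1{\lambda_k}
\prod_{x\in H}\frac{|C_x|^2}{n(1+|C_x|)}
\prod_{x\in\Gamma\setminus H}\frac1{1+|C_x|}.
\]
The factor of $x\in H$ is at least $|C_x|/(2n)\ge1/(2\sqrt n)$.
The factor of $x\notin H$ is at least $1/(1+\sqrt n)\ge1/(2\sqrt n)$.
\qed
\end{proof}

It remains to guess $H$ and to guess which variables have equivalent values.

\begin{tabbing}
\quad \= \quad \= \kill
\> Procedure $Trial(t_1,t_2)$\\
\> \> Choose a mapping $\pi:\Gamma\to\Gamma$ uniformly;\\
\> \> Choose a subset $H\subseteq\pi(\Gamma)$ uniformly;\\
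\> \> $R\leftarrow Search(t_1\pi,t_2\pi,H)$;\\
\> \> {\bf return} the substitution $\pi\sigma_R$, represented by $(\pi,R)$.
\end{tabbing}

Every substitution returned is a unifier of $t_1$ and $t_2$.
One trial takes $O(k^2n\log n)$ time, as shown in Appendix A1.
Let $\gamma_k=(4k)^k\lambda_k=2^{O(k^2)}$.

\begin{proposition}\label{prop:trial}
For every unifier $\theta$, $Trial(t_1,t_2)$ returns a unifier
$\sigma\preceq\theta$ with probability at least $1/(\gamma_kn^{k/2})$.
\end{proposition}
\begin{proof}
Order $\Gamma$ arbitrarily, and let $\pi$ map each $x$ to the first $y$ with
$y\theta\equiv x\theta$.
Then $\theta$ is a separating unifier of $t_1\pi$ and $t_2\pi$.
These terms have total size $n$ and at most $k$ variables.
With probability at least $k^{-k}2^{-k}$, the trial chooses this $\pi$ and the set
$H$ that Lemma~\ref{lem:search} prescribes for them.
It then obtains a correct $R$ with probability at least
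$\lambda_k^{-1}(2\sqrt n)^{-k}$.
In that case, Lemma~\ref{lem:correct} gives
$x\pi\sigma_R\theta\equiv x\pi\theta\equiv x\theta$ for all $x\in\Gamma$, and
hence $\pi\sigma_R\preceq\theta$.
\qed
\end{proof}

\begin{theorem}\label{thm:count}
$\mu(n,k)\le\gamma_kn^{k/2}$.
Hence $\mu(n,k)=\Theta(n^{k/2})$ for every fixed $k\ge1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:trial}, the possible outputs of $Trial$ form a finite
complete set.
Let $U$ be a complete set of minimum cardinality, so that its members are
pairwise incomparable.
For $\theta\in U$, consider the event that $Trial$ returns some
$\sigma\preceq\theta$.
These events are disjoint.
Indeed, suppose that a unifier $\sigma$ satisfies $\sigma\preceq\theta$ and
$\sigma\preceq\theta'$ with $\theta,\theta'\in U$.
Some $\theta''\in U$ satisfies $\theta''\preceq\sigma$, and incomparability
forces $\theta=\theta''=\theta'$.
Each event has probability at least $1/(\gamma_kn^{k/2})$, which bounds $|U|$.
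The matching lower bound is Thm.~\ref{thm:many}.
\qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm for commutative unification of terms given as
trees that runs in $2^{O(k^2)}n^{k/2+1}\log n$ time, always rejects non-unifiable
terms, and finds a unifier of unifiable terms with probability at least $3/4$.
In $2^{O(k^2)}n^{k/2+1}\log^2n$ time, one can list a set of unifiers, represented
by pointers into the input, that is complete with probability at least $3/4$.
\end{theorem}
\begin{proof}
Let $T=\gamma_kn^{k/2}$.
If a unifier exists, then $\lceil2T\rceil$ independent trials all fail with
probability at most $e^{-2}<1/4$.
For the second claim, we collect the outputs of $\lceil T\ln(4T)\rceil$ trials.
For each member $\theta$ of a minimum complete set, the probability that no output
satisfies $\sigma\preceq\theta$ is at most $1/(4T)$.
There are at most $T$ members by Thm.~\ref{thm:count}, so the union bound applies.
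\qed
\end{proof}

\section{Commutative Unification on DAGs}

Unification algorithms often accept terms with shared subterms, given as two
nodes of a DAG \cite{paterson78}.
In this section, $n$ denotes the number of nodes and arcs of the DAG.
Lemmas~\ref{lem:descend}(c) and~\ref{lem:extend} rely on the uniqueness of the
path from a root to a node.
The following theorem shows that this reliance is necessary, and that the
enumeration of \cite{akutsu13} is essentially optimal for DAGs under SETH.
Its proof is in Appendix A2.

\begin{theorem}\label{thm:dag}
Fix $k\ge1$, and consider inputs with at most $k$ variables given as DAGs of size
at most $n$.
The maximum number of most general unifiers, over all signatures, is
$\Theta(n^k)$, and unifiability can be decided deterministically in
$O(n^{k+1}\log n)$ time.
Under SETH, no bounded-error algorithm decides it in $O(n^{k+1-\varepsilon})$ time
for any $\varepsilon>0$, even for $\Sigma=\{f,c\}$.
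\end{theorem}

\section*{Appendix}

\subsection*{A1. Running Time of a Trial}

We use a RAM that can draw a uniform integer from $\{1,\ldots,d\}$, $d\le n$, in
one step.
The graph $G_R$ has $O(n)$ arcs, so we can test its acyclicity and sort it
topologically in $O(n)$ time.

We compute $\sim_R$ by the usual labeling for tree isomorphism \cite{aho74},
treating each node after its successors.
A node labeled by $x\in{\rm dom}(R)$ receives the number given to $R(x)$.
Every other node has a key, which consists of its label followed by the numbers
of its children, sorted if the label is commutative.
Equal keys receive equal numbers, and a new key receives a new number.
By induction, two nodes receive the same number iff they are $\sim_R$-equivalent.
We store the keys in a trie whose branchings are balanced search trees.
A node with $d$ children then costs $O((d+1)\log n)$ time, for a total of
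$O(n\log n)$.
This also holds when the input is a DAG.

Given these numbers, an iteration of $Descend$ is performed by sorting the
children of the two current nodes.
Each side follows a downward path, so one descent takes $O(n\log n)$ time.
A trial computes $\sim_R$ for at most $k+1$ bindings and makes at most $k+1$
descents for each of them.
Its running time is therefore $O(k^2n\log n)$.

\subsection*{A2. Proof of Theorem~\ref{thm:dag}}

For the upper bounds, we follow \cite{akutsu13}.
We enumerate the at most $k^k(n+1)^k$ pairs consisting of a mapping
$\pi:\Gamma\to\Gamma$ and a binding $R$ for $(t_1\pi,t_2\pi)$.
We keep $\pi\sigma_R$ if $R$ is acyclic and $r_1\sim_Rr_2$, which is tested in
$O(n\log n)$ time by Appendix A1.
It suffices to show that the unifiers kept form a complete set.

Let $\theta$ be a unifier, and choose $\pi$ as in the proof of
Proposition~\ref{prop:trial}.
Let $R$ be a correct binding whose domain consists of all $x\in\pi(\Gamma)$ with
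$C_x\ne\emptyset$.
The proofs of Lemmas~\ref{lem:correct} and~\ref{lem:descend}(a) hold for DAGs
without change.
If $r_1\not\sim_Rr_2$, then the sequence of guided descents in the first
paragraph of the proof of Lemma~\ref{lem:extend} reaches an unbound variable $x$
and a node of $C_x$.
This contradicts the choice of $R$.
Hence $\pi\sigma_R$ is kept, and $\pi\sigma_R\preceq\theta$ by
Lemma~\ref{lem:correct}.

For the lower bounds, observe that each binary operation $\wedge$ or $\vee$ of
Lemma~\ref{lem:gadget} adds only $O(1)$ nodes and arcs to a DAG.
The equation $\bigwedge_{i=1}^k\bigvee_{j=1}^m(x_i,a_j)$ therefore has DAG size
$O(km)$.
It has $m^k$ most general unifiers, which gives the bound $\Omega(n^k)$.

Finally, let $\varphi$ be a $\kappa$-CNF formula with clauses $K_1,\ldots,K_M$
and, after padding, $\nu=(k+1)\ell$ variables.
We split the variables into blocks $0,1,\ldots,k$ of size $\ell$.
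We construct $E_j$ from the blocks $1,\ldots,k$ as in the proof of
Thm.~\ref{thm:seth}.
For $\alpha\in\{0,1\}^\ell$, let $J(\alpha)$ be the set of all $j$ such that
assigning $\alpha$ to block $0$ makes no literal of $K_j$ true.
We let
\[
E=\bigvee_{\alpha\in\{0,1\}^\ell}\ \bigwedge_{j\in J(\alpha)}E_j ,
\]
where an empty conjunction stands for $(c,c)$ and an empty disjunction for
$(c,c')$.

If $(\alpha_0,\ldots,\alpha_k)$ satisfies $\varphi$, then
$\{x_1/a_{\alpha_1},\ldots,x_k/a_{\alpha_k}\}$ solves the disjunct of $\alpha_0$.
Conversely, suppose that $\theta$ solves the disjunct of $\alpha_0$, and define
$\alpha_1,\ldots,\alpha_k$ from $\theta$ as in the proof of Thm.~\ref{thm:seth}.
These satisfy the clauses indexed by $J(\alpha_0)$, and $\alpha_0$ satisfies the
others.

Each $E_j$ is stored only once, so the DAG has size $O((M+\ell)2^\ell)$ and is
built within the same time bound.
We may assume $\varepsilon\le1$.
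An $O(n^{k+1-\varepsilon})$ time algorithm would then decide $\varphi$ in
$O((M+\ell)^{k+1}\,2^{(1-\varepsilon/(k+1))\nu})$ time for every $\kappa$,
contradicting SETH.
\qed

\end{document}
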